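# The Scaled Convergence Rate of the NSOR Method Can Approximate Any Continuous Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NSOR method of Huang and Ma solves saddle point problems using one SOR sweep per step and two relaxation parameters. We study its spectral radius $\rho$ as a function of these parameters when the $(2,2)$ block is zero. Let the $(1,1)$ block be the five-point vector Laplacian with small mesh size $h$. On any compact subset of $(0,2)\times(0,\infty)$, every continuous function is uniformly approximated by $(1-\rho)/h^2$ for a suitable constraint matrix, whose Schur complement is a multiple of the identity. Hence the convergence region can have arbitrarily many components and holes. After four unknowns and two constraints are appended, the optimal parameters can be placed in any prescribed disc, and no parameter rule based on the $(1,1)$ block and the Schur complement attains a fixed fraction of the optimal rate. Equally complicated convergence regions occur with one constraint and a $(1,1)$ block arbitrarily close to the identity.

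**AMS subject classifications**: 65F10, 15A18

**Key words**: Saddle point problem, NSOR method, convergence region, optimal parameters, spectral radius.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has rank $n$, and $C$ is symmetric positive semidefinite. Its sources include incompressible flow, mixed finite elements and constrained least squares [3]. All our examples have $C=0$, which we assume from now on.

Several relaxation methods are well understood. For $Ax=b$ with $A$ consistently ordered, Young's theory [12] gives the spectral radius of successive overrelaxation (SOR) in closed form. For (1.1), the generalised SOR (GSOR) method of Bai *et al.* [1] solves with $A$ exactly. Its optimal parameters are explicit functions of the extreme eigenvalues of $Q^{-1}S$, where $S=B^TA^{-1}B$ is the Schur complement and $Q$ is its preconditioner. Methods that replace $A$ by a symmetric approximation are analysed in Refs. [2, 4, 7, 15].

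In the NSOR method of Huang & Ma [10], the exact solve is replaced by one SOR sweep with parameter $\omega$, followed by a multiplier step of length $\tau$. For $C=0$, iterations of this kind are also called Uzawa-SOR methods [13, 14]. Huang & Ma proved convergence for $0<\omega<2$ and $0<\tau<\bar\tau(\omega)$, with $\bar\tau$ given by extreme Rayleigh quotients. They also plotted the spectral radius $\rho$ over the $(\omega,\tau)$-plane for a problem with $Q=I$ and

$$A=I_2\otimes(I_p\otimes T_p+T_p\otimes I_p),\qquad T_p=\frac1{h^2}\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{p\times p},\qquad h=\frac1{p+1}.\tag{1.2}$$

They left the determination of the optimal parameters open.

By analogy with SOR and GSOR, one would hope to make their condition necessary and sufficient by sharpening $\bar\tau$, and to express the optimal parameters through spectral data. However, we show that neither is possible in general.

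- For the matrix (1.2) with $h$ small, $(1-\rho)/h^2$ can approximate any continuous function on any compact subset of $\mathscr P=(0,2)\times(0,\infty)$. This holds with $Q=I_n$ and $S=\mu I_n$, where $n$ and $\mu$ do not depend on $h$ (Theorem 3.1). For such problems and fixed parameters, no rate of larger order than $h^2$ is possible (Theorem 3.2).
- If four unknowns and two constraints are appended, $\max\{1-\rho,0\}/h^2$ can approximate any nonnegative continuous function of compact support on the whole of $\mathscr P$. Two orthogonally similar problems with the same $A$, $Q$ and $S$ may then have no parameter pair that is good for both (Corollaries 3.2 and 3.3).
- Convergence and divergence can be prescribed on any two disjoint compact subsets of $\mathscr P$, even with $n=1$ and a suitable $A$ arbitrarily close to the identity (Theorem 3.3).

The matrices $B$ are specially constructed. We make no claim about the discrete gradient used in Ref. [10].

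Our results are in the spirit of the theorem of Greenbaum *et al.* [8] on arbitrary GMRES convergence curves, but we know of no earlier result of this type for the parameter dependence of SOR or Uzawa methods. That a Gauss-Seidel sweep can destabilise a multiplier method is known from Chen *et al.* [6]. Disconnected stability regions are familiar in feedback control [5, 9], where the system matrices may be chosen freely. One ingredient of our construction is the classical instability caused by skew-symmetric coupling of resonant modes [11].

We write $\Lambda(H)$, $\rho(H)$ and $\mathscr R\{H\}$ for the spectrum, spectral radius and range of a matrix $H$. Norms are Euclidean, $x^*$ is the conjugate transpose of $x$, and $\mathrm i$ is the imaginary unit.

Section 2 recalls the method and supplies three lemmas. The main results are proved in Section 3. Section 4 gives an example small enough to check by hand, and Section 5 concludes.

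## 2. The NSOR Method

Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular.

**The NSOR method** (cf. Ref. [10]). For a symmetric positive definite $Q$ and nonzero real $\omega,\tau$, iterate

$$\begin{cases}x^{k+1}=x^k+\omega(D-\omega L)^{-1}(b-Ax^k-By^k),\\ y^{k+1}=y^k+\tau Q^{-1}(B^Tx^{k+1}-q).\end{cases}\tag{2.1}$$

Let $\mathscr H=\mathscr H(\omega,\tau)$ be the iteration matrix and $\rho=\rho(\mathscr H)$. Replacing $A$, $B$, $Q$ by $D^{-1/2}AD^{-1/2}$, $D^{-1/2}BQ^{-1/2}$, $I$ changes $\mathscr H$ and $Q^{-1}S$ only by similarity. In the proofs we therefore take $D=I$ and $Q=I$, and put

$$s=\frac{2-\omega}{\omega},\qquad K=L^T-L,\qquad Z(w)=sI+K+wA,\qquad P(w)=Z(w)+\frac\tau2(w^2-1)BB^T.$$

**Lemma 2.1.** *The eigenvalues of $\mathscr H$ are the numbers $\lambda=(w+1)/(w-1)$ with $\det P(w)=0$, and*

$$1-|\lambda|^2=-\frac{4\operatorname{Re}w}{|w-1|^2}.\tag{2.2}$$

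*Moreover, $\rho\ge1$ if $(\omega,\tau)\notin\mathscr P$.*

*Proof.* Since $\omega^{-1}I-L=\frac12Z(1)$, the eigenvalue equations are

$$\tfrac12(\lambda-1)Z(1)x+Ax+By=0,\qquad(\lambda-1)y=\lambda\tau B^Tx.$$

We have $\lambda\neq1$ because (1.1) is nonsingular. Eliminating $y$ and multiplying by $w-1$ gives $P(w)x=0$ with $x\ne0$. The steps are reversible, as $P(1)$ is nonsingular, and (2.2) is immediate.

Next, $\det\mathscr H=(1-\omega)^m$, so convergence requires $0<\omega<2$. For such $\omega$ and $\tau<0$, the Hermitian part of $P(w)$ is positive definite on the imaginary axis. The number of eigenvalues outside the unit circle is therefore the same for all $\tau<0$. It is positive, because

$$\operatorname{tr}\mathscr H=\text{const}-2\tau\operatorname{tr}\big(B^TZ(1)^{-1}B\big)\to\infty\qquad(\tau\to-\infty).\qquad\square$$

We call the solutions of $\det P(w)=0$ *roots*. Where $Z(w)$ is nonsingular, $w$ is a root exactly when

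$$\mathscr T(w)=I_n+\frac\tau2(w^2-1)B^TZ(w)^{-1}B\tag{2.3}$$

is singular. Note that $\|Z(w)^{-1}\|\le1/s$ for $s>0$ and $\operatorname{Re}w\ge0$.

**Remark 2.1.** If $D-\omega L$ is replaced by its symmetric part, then $K$ disappears, and the convergence region in $\mathscr P$ is exactly $\tau\|B\|^2<2s$. Indeed, under this condition $x^*P(w)x$ is a linear or quadratic polynomial with positive coefficients. Otherwise $P(1)$ is positive definite and $P(0)$ is not, so there is a root in $[0,1)$. The irregular regions found below are thus due to the triangular sweep.

We shall use $s$ and $t=\sqrt{s\tau}$ as coordinates on $\mathscr P$. They range over $(0,\infty)^2$. In our construction, each group of constraints will contribute a rate of the form

$$g(s,t)=\frac1s\Big[a+ct^2-t\max\{\operatorname{Im}\xi:\xi\in\Lambda(E-F/s)\}\Big],\tag{2.4}$$

where $a,c>0$, $E$ is real symmetric and $F$ is real skew-symmetric. The next two lemmas describe what these functions can do.

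**Lemma 2.2.** *For $R\ge1$ there are real $4\times4$ matrices $E_0=E_0^T$ and $F_0=-F_0^T$, and a constant $c_0$, such that $\psi(r)=\max\{\operatorname{Im}\xi:\xi\in\Lambda(E_0-F_0/r)\}$ satisfies $\psi(1)=1$ and*

$$0<1-\psi(r)\le c_0(r-1)^2\qquad\text{for }r\in[R^{-2},R^2],\ r\neq1.$$

*Proof.* Put $d=4R^2$ and $\chi=(2+d^{-2})/r^2$, and define $E_0,F_0$ by

$$E_0-F_0/r=d\begin{pmatrix}0&1-\sqrt\chi&0&0\\1+\sqrt\chi&0&d&0\\0&d&0&\sqrt3-\sqrt\chi\\0&0&\sqrt3+\sqrt\chi&0\end{pmatrix}.$$

The eigenvalues are given by $\xi^2=-d^2\zeta$, where

$$(\zeta+2-\chi)^2=1-d^2\zeta.$$

The discriminant $d^4+4d^2(2-\chi)+4$ is positive, since $\chi\le3R^4<d^2/4$. Both solutions $\zeta$ are therefore real and simple, and $\psi^2=\max\{d^2\zeta_+,0\}$ for the larger solution $\zeta_+$. The equation shows that $d^2\zeta_+\le1$, with equality exactly when $\chi=2+d^{-2}$, i.e. $r=1$. Since $\psi$ is continuous, and smooth near this maximum, the quadratic bound follows. □

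**Lemma 2.3.** *Let $f$ be continuous on the square $\mathscr K=[1/R,R]^2$, and let $\varepsilon>0$. There are $a_0,\delta>0$ with the following property. For every $a\ge a_0$ and $(s_0,t_0)\in\mathscr K$, one can choose $c>0$ and $4\times4$ matrices $E,F$ in* (2.4) *so that*

*(a) $g\ge f-\varepsilon$ on $\mathscr K$;*

*(b) $g\le f+\varepsilon$ at all points of $\mathscr K$ within distance $\delta/\sqrt a$ of $(s_0,t_0)$.*

*Proof.* Put $f_0=s_0f(s_0,t_0)/t_0$, and take $a_0$ so large that $2a_0/t_0>f_0$ for all $(s_0,t_0)\in\mathscr K$. Choose

$$c=a/t_0^2,\qquad E=(2a/t_0-f_0)E_0,\qquad F=(2a/t_0-f_0)s_0F_0.$$

Then $g=a\hat g+\tilde g$, where

$$\hat g=\frac1s\Big[\Big(1-\frac t{t_0}\Big)^2+\frac{2t}{t_0}\big(1-\psi(s/s_0)\big)\Big],\qquad\tilde g=\frac ts f_0\,\psi(s/s_0).$$

Both are continuous on $\mathscr K\times\mathscr K$. Let $d$ be the distance from $(s,t)$ to $(s_0,t_0)$. Since $\tilde g=f$ when $d=0$, there is $d_1>0$ such that $|\tilde g-f|\le\varepsilon/2$ for $d\le d_1$. By Lemma 2.2, $\hat g$ is nonnegative, has a positive lower bound on $d\geq d_1$, and is at most a constant times $d^2$. Thus (a) holds for large $a_0$, and (b) holds for small $\delta$. □

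## 3. Convergence Analysis

We first record some properties of the matrix (1.2), scaled to have unit diagonal. On each of its two components, $L=\frac14(I\otimes J+J\otimes I)$, where $J$ is the lower shift matrix of order $p$. As $\|2L\|\le1$, we have $\|K\|\le1$ and $\|A\|\le2$. Also $\|(I-2L)x\|^2$ and $\|(I-2L^T)x\|^2$ are at most $2x^*Ax$, so

$$\|Kx\|^2\le2x^*Ax.\tag{3.1}$$

Let $\phi_j=\sqrt{2h}\,(\sin jk\pi h)_{k=1}^p$. A *mode* $(i,j)$ is the vector $\phi_i\otimes\phi_j$ placed in one of the two components. The modes form an orthonormal eigenbasis of $A$. The eigenvalues increase with $i$ and $j$, and for fixed $i,j$ they satisfy

$$\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2=h^2\nu_{ij}+O(h^4),\qquad\nu_{ij}=\frac{\pi^2}4(i^2+j^2).\tag{3.2}$$

In particular $\|A^{-1/2}\|=O(1/h)$. The *mirror* of a mode $(i,j)$ is the mode $(p+1-i,p+1-j)$ in the same component. Its eigenvalue is $2-O(h^2)$.

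In this basis, the entry of $K$ between modes $(i,j)$ and $(i',j')$ vanishes unless they lie in the same component and $i=i'$ or $j=j'$. The entry between $(i,j)$ and $(i,j+1)$, or between $(j,i)$ and $(j+1,i)$, is

$$\sin\big((j+1)\pi h\big)\,h\sum_{k=1}^p\sin(jk\pi h)\cos\big((j+1)k\pi h\big)=h\kappa_j+o(h),\qquad\kappa_j=-\frac{2j(j+1)}{2j+1}.\tag{3.3}$$

**Theorem 3.1.** *Let $A$ be the matrix* (1.2)*, $C=0$ and $Q=I$. Let $f$ be a real continuous function on a compact set $\mathscr K\subset\mathscr P$, and let $\varepsilon>0$. There are an integer $n$ and a number $\mu>0$ such that, for every sufficiently large $p$, some $B\in\mathbb R^{2p^2\times n}$ satisfies $B^TA^{-1}B=\mu I_n$ and*

$$\left|\frac{1-\rho(\mathscr H(\omega,\tau))}{h^2}-f(\omega,\tau)\right|\le\varepsilon\qquad\text{for all }(\omega,\tau)\in\mathscr K.\tag{3.4}$$

*For two functions $f_1,f_2$ on $\mathscr K$, the corresponding matrices can be chosen so that $B_2=\mathscr OB_1$, with $\mathscr O$ orthogonal and commuting with $A$.*

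*Proof.* By extending $f$, we may assume that $\mathscr K=[1/R,R]^2$ in the coordinates $(s,t)$. Take $a_0,\delta$ from Lemma 2.3 with tolerance $\varepsilon/2$, and put

$$\Gamma=\max|f|+\varepsilon,\qquad\nu_*=3R\Gamma.$$

**Step 1: the groups of constraints.** The columns of $B$ will form finitely many groups. Each group carries data $\nu,a,c,E,F$ independent of $p$, and hence a function (2.4).

For every mode with $\nu_{ij}\le\nu_*$ we take a *single group*, with $\nu=a=\nu_{ij}$, $c=\Gamma R^3$ and $E=F=0$ of order one. Its function satisfies $g\ge\Gamma$ on $\mathscr K$.

Next, divide $\mathscr K$ into finitely many squares of diameter at most $\delta/8$. Assign to each square a different power $N$ of $4$, with $N^2>\max\{a_0,\nu_*\}$. Divide that square into $N^2$ equal subsquares, and match these with the $N^2$ pairs

$$(i,j),\qquad N\le i<2N,\qquad2N\le j<4N,\qquad j\text{ even}.\tag{3.5}$$

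Each pair defines a *quadruple group*, with

$$\nu'=\nu_{ij},\qquad\nu''=\nu_{i,j+1},\qquad\nu=\frac{\nu'+\nu''}2,\qquad a=\frac{\nu'^2+\nu''^2}{2\nu}.$$

Here $N^2\le\nu\le a\le64N^2$, so its subsquare has diameter at most $\delta/\sqrt a$. Choose $c,E,F$ by Lemma 2.3, with $(s_0,t_0)$ in that subsquare. The minimum $g_*$ of the functions (2.4) over all groups then satisfies

$$|g_*-f|\le\varepsilon/2,\qquad g_*<\Gamma\qquad\text{on }\mathscr K.\tag{3.6}$$

**Step 2: the matrix $B$.** Fix a large number $\mu$, and for each group put

$$\sigma=\sqrt{2/(\mu\nu)},\qquad\eta=2ch^2/\mu.$$

A single group with mode $V$ and mirror $\hat V$ contributes the column $\sqrt{1-\eta}\,V+\sqrt\eta\,\hat V$.

For a quadruple group, let the four columns of $V'$ be the modes $(i,j)$ and $(j,i)$ in the two components. Define $V''$ in the same way with $j+1$ in place of $j$, and let $\hat V$ contain the mirrors of the columns of $V'$. By (3.3),

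$$V'^TKV'=V''^TKV''=0,\qquad V'^TKV''=(h\kappa_j+o(h))I_4.\tag{3.7}$$

Define

$$G=\frac{\nu\sigma F}{\kappa_j\sqrt{\nu'\nu''}},\qquad W=G+(I+G^2)^{1/2},\qquad M_\pm=\frac{1-\eta}2I\pm\frac{h\nu\sigma}{\nu''-\nu'}E.$$

We require $\mu$ to be so large that $\|G\|\le1$ in every group. Then $W$ is orthogonal and $W-W^T=2G$. For small $h$ the matrices $M_\pm$ are positive definite, and the group contributes the four columns

$$V'M_-^{1/2}+V''WM_+^{1/2}+\sqrt\eta\,\hat V.$$

Let $U$ consist of all these columns. For large $p$, different groups use disjoint sets of modes, so $U^TU=I_n$. We set

$$B=\sqrt\mu\,A^{1/2}U.$$

Then $B^TA^{-1}B=\mu I_n$ and $\|B\|=O(h)$.

By (3.6), it suffices to prove that $(1-\rho)/h^2\to g_*$ uniformly on $\mathscr K$. Since $g_*$ is continuous, we may work along a sequence in which $p\to\infty$ and the parameters converge in $\mathscr K$.

**Step 3: location of the dominant roots.** Call a root $w$ *slow* if $|\lambda|\ge1-\Gamma h^2$. By (2.2), a slow root satisfies

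$$\operatorname{Re}w\ge-\tfrac12\Gamma h^2|w-1|^2.\tag{3.8}$$

We claim that $h|w|$ stays away from $0$ and $\infty$ for slow roots.

Suppose that $hw\to0$ along a subsequence. Then $\operatorname{Re}w\ge-o(1)$ and $(w^2-1)BB^T\to0$. The Hermitian part of $P(w)$ is at least $(s-o(1))I$, so $w$ is not a root.

Suppose instead that $z=1/w=o(h)$. Then (3.8) gives $\operatorname{Re}z\ge-\Gamma h^2$ for large $p$. Let $P(w)x=0$ and $x^*Ax=1$, so that $\|x\|=O(1/h)$, and put $d=U^TA^{1/2}x$. Multiplying $P(w)x=0$ by $U^TA^{-1/2}$ gives

$$\Big(w+\frac{\tau\mu}2(w^2-1)\Big)d=-U^TA^{-1/2}(sI+K)x.$$

Hence $\|d\|=O(|z|^2\|x\|/h)=o(1)$. In particular, the coefficients of $A^{1/2}x$ along the modes of the single groups tend to zero. All other modes have eigenvalue at least $\nu_*h^2$ for large $p$, so

$$\|x\|^2\le(1/\nu_*+o(1))h^{-2}.$$

The number $\chi=zs\|x\|^2$ therefore has real part at least $-1/2$, which implies $|1+\chi|\ge\max\{1/2,|\chi|\}$. On the other hand, $zx^*P(w)x=0$ and (3.1) give

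$$1+\chi=-zx^*Kx-\frac{\tau\mu}2z(w^2-1)\|d\|^2=O\Big(\frac{|z|}h\Big)+O\Big(\frac{|z|^3\|x\|^2}{h^2}\Big)=o(1)+o(|\chi|).$$

This contradiction proves the claim. By (3.8), $\operatorname{Re}w$ is also bounded below for slow roots.

**Step 4: expansion of $\mathscr T$.** Let $u=hw$ stay in a compact subset of $\mathbb C\setminus\{0\}$, with $\operatorname{Re}w$ bounded below. For a unit vector $x$, there are two cases. If $|w|x^*Ax\ge s+2$, then $|x^*Zx|\ge1$. Otherwise $x^*Ax=O(h)$, and $\operatorname{Re}x^*Zx\ge s-O(h)$. Thus $\|Z^{-1}\|=O(1)$, and the same holds for $Z_0=sI+wA$.

With $Y=Z_0^{-1}A^{1/2}U$, the resolvent identity gives

$$\mu^{-1}B^TZ^{-1}B=U^TAZ_0^{-1}U-Y^TKY+Y^TKZ^{-1}KY.\tag{3.9}$$

The first term is block diagonal with respect to the groups. By (3.2), its block for a quadruple group is

$$\frac{h^2\nu'M_-}{s+hu\nu'}+\frac{h^2\nu''M_+}{s+hu\nu''}+\frac\eta wI+O(h^4)=\frac{h^2\nu}s\Big[I+h\Big(\sigma E-\frac{au}sI+\frac{\sigma^2cs}uI\Big)\Big]+O(h^4).$$

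The right-hand side is also correct for a single group.

For the other terms, write $Y=(h/s)Y_0+O(h^2)$. The columns of $Y_0$ are $\sqrt\nu\,V$ for a single group and $(\sqrt{\nu'}\,V'+\sqrt{\nu''}\,V''W)/\sqrt2$ for a quadruple group. By (3.1), $KY_0=O(h)$, and so $KY=O(h^2)$. The last term of (3.9) is therefore $O(h^4)$, and

$$Y^TKY=\frac{h^2}{s^2}Y_0^TKY_0+O(h^4).$$

By (3.7) and the choice of $W$, the diagonal blocks of $Y_0^TKY_0$ are $h\nu\sigma F+o(h)$. Its other blocks are $O(h)$.

Moreover, the block between two distinct groups with the same $\nu$ is zero. Such groups are of the same kind, since quadruple groups have $\nu>\nu_*$. Two single groups with the same $\nu$ lie in different components or differ in both indices. Two quadruple groups with the same $\nu$ have $i\ne i'$ and $j\ne j'$, so by (3.5) the sets $\{i,j,j+1\}$ and $\{i',j',j'+1\}$ are disjoint. In neither case does $K$ couple them.

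Put $\theta=\sigma s/t$, so that $\theta^{-2}=\tau\mu\nu/(2s)$. We have shown that the diagonal blocks of $\mathscr T(w)$ are

$$I+\frac{u^2}{\theta^2}\big(I+hX(u)\big)+o(h),\qquad X(u)=\sigma\Big(E-\frac Fs\Big)+\Big(\frac{\sigma^2cs}u-\frac{au}s\Big)I.\tag{3.10}$$

The off-diagonal blocks are $O(h)$, and they are $O(h^2)$ between groups with the same $\nu$.

**Step 5: the limiting rates.** Roots occur in conjugate pairs, so we consider $\operatorname{Im}w\ge0$. By Step 3 and (3.10), a slow root satisfies $1+u^2/\theta^2=O(h)$ for some group. Hence $w=\mathrm i\theta/h+v$ with $v$ bounded.

Fix a value of $\nu$, substitute $w=\mathrm i\theta/h+v$, and divide by $h$ those rows of $\mathscr T$ that belong to groups with this $\nu$. The resulting determinant is holomorphic on any fixed disc of the $v$-plane for large $p$. It converges uniformly there to a nonzero constant times

$$\prod\det\Big(\frac{2\mathrm iv}\theta I-X(\mathrm i\theta)\Big),\qquad X(\mathrm i\theta)=\sigma\Big[E-\frac Fs-\mathrm i\Big(\frac at+ct\Big)I\Big],$$

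where the product runs over those groups. Indeed, the divided rows stay bounded, while the remaining rows converge to those of a nonsingular diagonal matrix.

By Hurwitz's theorem, every finite limit point of roots in the $v$-plane has the form

$$v=-\frac{\theta\sigma}2\Big(\mathrm i\xi+\frac at+ct\Big),\qquad\xi\in\Lambda(E-F/s),$$

and each of these numbers is a limit of roots. For the corresponding eigenvalues, (2.2) gives

$$\frac{1-|\lambda|}{h^2}\to-\frac{2\operatorname{Re}v}{\theta^2}=\frac1s\big(a+ct^2-t\operatorname{Im}\xi\big).$$

The least of these limits over all groups is $g_*<\Gamma$. Thus, for large $p$, an eigenvalue of largest modulus comes from a slow root, and $(1-\rho)/h^2\to g_*$. This proves (3.4).

Finally, for two functions use a common $\Gamma$ and $\mu$, and include the quadruple groups of both, with all the values of $N$ distinct. To obtain $B_l$, replace $F$ by $0$ in the groups built for the other function. These groups then have $g\ge a/s\ge\Gamma$, so (3.6) holds for $f_l$. The matrices $B_1$ and $B_2$ differ only in the factors $W$. These act on the mutually orthogonal spaces $\mathscr R\{V''\}$, each of which lies in an eigenspace of $A$. This yields $\mathscr O$. □

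Taking $f=\pm1$ and $\varepsilon=1/2$, we obtain the following consequence.

**Corollary 3.1.** *Let $\mathscr E_+$ and $\mathscr E_-$ be disjoint compact subsets of $\mathscr P$. For the matrix* (1.2) *with $p$ large, $C=0$ and $Q=I$, there is a matrix $B$ with $S$ a multiple of $I$ such that $\rho<1$ on $\mathscr E_+$ and $\rho>1$ on $\mathscr E_-$.*

If $\mathscr E_+$ consists of $k$ points and $\mathscr E_-$ of small circles around them, the convergence region has at least $k$ components. Exchanging the two sets produces at least $k$ holes.

**Remark 3.1.** The number $\mu$ fixes the unit of $\tau$: the same iteration results from the exact preconditioner $Q=S$ and the step $\mu\tau$. It cannot be prescribed in advance. In the notation of Ref. [10], our problems satisfy $\gamma\le\mu\beta$ and $\beta^2+4\alpha_{\mathrm i}^2\le2\beta$. Theorem 3.2(a) of that paper therefore gives convergence whenever $\mu\tau<s$.

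We next show that the scale $h^2$ cannot be enlarged, and that $n$ must depend on $f$. Let $\nu^{(k)}$ be the $k$th smallest of the numbers $\nu_{ij}$, with each pair $(i,j)$ counted twice.

**Theorem 3.2.** *Let $A$ be the matrix* (1.2)*, $C=0$ and $Q=I$. Fix $n$, $\mu$ and $(\omega,\tau)\in\mathscr P$. For any sequence of matrices $B$ with $B^TA^{-1}B=\mu I_n$,*

$$\rho(\mathscr H(\omega,\tau))\ge1-\Big(\frac{2\omega}{2-\omega}\,\nu^{(n+1)}+o(1)\Big)h^2\qquad(p\to\infty).$$

*Proof.* Put $U=\mu^{-1/2}A^{-1/2}B$, $\Pi=I-UU^T$ and $G=\frac12sh^2A^{-1}$. From (2.1),

$$(I-\mathscr H)^{-1}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}^{-1}\begin{pmatrix}\frac12Z(1)&0\\-B^T&\tau^{-1}I\end{pmatrix}.$$

By (3.1), $\|A^{-1/2}KA^{-1/2}\|=O(1/h)$. Conjugation by $\operatorname{diag}(A^{1/2},I)$ therefore turns $h^2(I-\mathscr H)^{-1}$ into

$$\mathscr G+O(h),\qquad\mathscr G=\begin{pmatrix}\Pi G&0\\\mu^{-1/2}U^TG&0\end{pmatrix}.$$

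Relative to $\mathscr R\{U\}\oplus\mathscr R\{\Pi\}\oplus\mathbb R^n$, the bounded matrix $\mathscr G$ is block triangular. Its diagonal blocks are $0$, the compression of $G$ to $\mathscr R\{\Pi\}$, and $0$. They are symmetric, so the resolvent of $\mathscr G$ is bounded uniformly in $p$ at any fixed distance from the spectrum.

By interlacing and (3.2), the largest eigenvalue of $\mathscr G$ is at least $s/(2\nu^{(n+1)})-o(1)$, and only boundedly many eigenvalues exceed any fixed positive level. The largest eigenvalue can thus be enclosed in an arbitrarily small circle whose distance from the spectrum is bounded below in $p$. For large $p$, this circle also encloses an eigenvalue of $h^2(I-\mathscr H)^{-1}$. Hence $|1-\lambda|\le(2\nu^{(n+1)}/s+o(1))h^2$ for some $\lambda\in\Lambda(\mathscr H)$. □

Theorem 3.1 says nothing about parameters outside $\mathscr K$. To control the global optimum, we append a small decoupled problem.

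**Corollary 3.2.** *Let $f\ge0$ be continuous on $\mathscr P$ with compact support, and let $\varepsilon>0$. For all large $p$ there is a problem with $C=0$, $Q=I$ and leading block $\operatorname{diag}(A,A')$, where $A$ is the matrix* (1.2) *and $A'$ is tridiagonal of order four, such that*

$$\left|\frac{\max\{1-\rho,0\}}{h^2}-f\right|\le\varepsilon\qquad\text{on all of }\mathscr P.$$

*Proof.* Choose $\Theta$ so large that $\tau<2\Theta s$ and $f\le\Theta\min\{\tau,1/s\}$ on the support of $f$. With $r=(1-\Theta h^2)^{1/2}$, put

$$A'=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&-r\\0&0&-r&1\end{pmatrix},\qquad B'=\begin{pmatrix}\Theta^{-1/2}&0\\0&\Theta^{1/2}h\\0&0\\0&0\end{pmatrix}.$$

The iteration for $(A',B')$ splits into three parts, with spectral radii $\rho_1,\rho_2,\rho_3$. The first is independent of $h$, and by Remark 2.1 we have $\rho_1<1$ exactly when $\tau<2\Theta s$. For the other two, $\zeta=1-\lambda$ satisfies

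$$\zeta^2-\omega(1+\tau\Theta h^2)\zeta+\omega\tau\Theta h^2=0\qquad\text{and}\qquad\zeta^2-\omega(2-\omega r^2)\zeta+\omega^2\Theta h^2=0,$$

respectively. The reciprocals of the solutions sum to $1+1/(\tau\Theta h^2)$ and $1+s/(\Theta h^2)$. Therefore

$$1-\rho_2\le2\Theta\tau h^2,\qquad1-\rho_3\le2\Theta h^2/s\qquad\text{on }\mathscr P.$$

As $h\to0$, one solution of each equation tends to $\omega$. It follows that $(1-\rho_2)/h^2\to\Theta\tau$ and $(1-\rho_3)/h^2\to\Theta/s$ locally uniformly.

Take $B$ from Theorem 3.1 for the compact set

$$\mathscr K=\operatorname{supp}f\cup\{\varepsilon/(2\Theta)\le\tau\le2\Theta s,\ s\le2\Theta/\varepsilon\},$$

and use the constraint matrix $\operatorname{diag}(B,B')$. Then $(1-\rho)/h^2$ is the least of four scaled rates. It is at most $f+\varepsilon$ on $\mathscr K$ by (3.4), and at most $\varepsilon$ outside $\mathscr K$ by the bounds above. On the support of $f$, all four rates are at least $f-\varepsilon$ for large $p$. Elsewhere the required lower bound is trivial. □

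**Corollary 3.3.** *Let $\mathscr D_1,\mathscr D_2\subset\mathscr P$ be disjoint open discs, and let $0<\varepsilon<1$. There are two problems with $C=0$, $Q=I$ and the same leading block $A$ such that:*

*(a) $B_2=\mathscr OB_1$, where $\mathscr O$ is orthogonal and commutes with $A$ and $D$;*

*(b) for $l=1,2$, the spectral radius $\rho_l$ of problem $l$ has infimum $\rho_l^*<1$, and $1-\rho_l(\omega,\tau)\le\varepsilon(1-\rho_l^*)$ for every parameter pair outside $\mathscr D_l$.*

*Proof.* Choose continuous $f_l\ge0$ with compact support in $\mathscr D_l$ and maximum $2$. Apply the preceding construction with a common $\Theta$ and $\mathscr K$, using the last assertion of Theorem 3.1. Then $1-\rho_l^*\ge h^2$, while $1-\rho_l\le\varepsilon h^2$ on $\mathscr P\setminus\mathscr D_l$. Lemma 2.1 covers the pairs outside $\mathscr P$. □

These two problems share $A$, $Q$, $S$, $B^TD^{-1}B$ and the spectrum of the coefficient matrix in (1.1). They also share every quantity in the convergence condition of Ref. [10, Theorem 3.3]. A rule based on such data selects the same parameters for both. On one of them it attains at most the fraction $\varepsilon$ of the optimal rate.

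The matrix (1.2) is ill-conditioned, and our construction uses many constraints. Neither feature is needed for a complicated convergence region.

**Theorem 3.3.** *Let $\mathscr E_+$ and $\mathscr E_-$ be disjoint compact subsets of $\mathscr P$, and let $0<\varepsilon<1$. There are an order $m$, a symmetric $A\in\mathbb R^{m\times m}$ with unit diagonal and $\|A-I\|\le\varepsilon$, and a nonzero $B\in\mathbb R^{m\times1}$, such that for $C=0$ and $Q=1$ we have $\rho<1$ on $\mathscr E_+$ and $\rho>1$ on $\mathscr E_-$.*

*Proof.* Write $\varphi(s,w)=B^TZ(w)^{-1}B$ on $\Omega=\{s>0,\ \operatorname{Re}w\ge0\}$. By (2.3), the roots with $\operatorname{Re}w\ge0$ are the solutions there of

$$1+\tfrac\tau2(w^2-1)\varphi(s,w)=0.\tag{3.11}$$

We first find a function $\varphi_0$ for which (3.11) behaves as required, and then approximate it by functions that come from matrices.

**Step 1: the target function.** Choose $\gamma>0$ with $\tau\gamma<2$ on $\mathscr K=\mathscr E_+\cup\mathscr E_-$. Use $s$ and $\theta=\sqrt{2/(\tau\gamma)-1}$ as coordinates on $\mathscr K$. The functions

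$$\operatorname{Im}\frac1{s+\mathrm ia\theta+r},\qquad|a-1|<\varepsilon,\quad r>0,$$

span a dense subspace of the real continuous functions on $\mathscr K$. To see this, suppose that a signed measure annihilates them. Expanding in $1/r$ and comparing powers of $a$, we find that it annihilates every $s^i\theta^{2j+1}$. Since $\theta>0$, it vanishes by the Stone-Weierstrass theorem.

Hence there is a finite sum with real coefficients,

$$H(s,w)=\sum_{j=1}^N\frac{c_j}{z_j+r_j},\qquad z_j=s+a_jw,\qquad |a_j-1|<\varepsilon,\quad r_j>0,$$

such that $\operatorname{Im}H(s,\mathrm i\theta)$ is negative on $\mathscr E_+$ and positive on $\mathscr E_-$. It is bounded and holomorphic for $\operatorname{Re}w>-s/2$.

For $\varphi_0=\gamma(1+\eta H)$, equation (3.11) reads $w^2=1-(1+\theta^2)/(1+\eta H)$. For small $\eta>0$, every solution with $\operatorname{Re}w>-s/2$ is close to $\pm\mathrm i\theta$. By the implicit function theorem, these solutions are

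$$w=\mathrm i\theta+\eta\,\frac{1+\theta^2}{2\mathrm i\theta}H(s,\mathrm i\theta)+O(\eta^2)$$

and its conjugate, with the error term uniform on $\mathscr K$. Their real part is negative on $\mathscr E_+$ and positive on $\mathscr E_-$.

**Step 2: a positive integral representation.** For $\operatorname{Re}z>0$ and $r>0$,

$$\frac2\pi\int_0^\infty\frac{z\,dk}{z^2+k^2}=1,\qquad\frac2\pi\int_0^\infty\frac z{z^2+k^2}\,\frac{r\,dk}{r^2+k^2}=\frac1{z+r}.$$

Consequently,

$$\varphi_0=\sum_{j=1}^N\int_0^\infty\frac{z_j}{z_j^2+k^2}\,d_j(k)\,dk,\qquad d_j(k)=\frac{2\gamma}\pi\Big(\frac1N+\frac{\eta c_jr_j}{r_j^2+k^2}\Big).\tag{3.12}$$

Fix $\eta$ so small that Step 1 applies and $d_j\ge\gamma/(\pi N)$ for all $j$. As $l\to\infty$, the Riemann sums of (3.12) with nodes $k=1/l,2/l,\dots,l$ converge to $\varphi_0$ uniformly on compact subsets of $\Omega$.

**Step 3: realising one term.** Fix $|a-1|<\varepsilon$ and $k>0$. The function $\Phi(\zeta)=(4\varepsilon/\pi)\arctan\zeta$ maps the unit disc onto the strip $|\operatorname{Re}\Phi|<\varepsilon$. Hence $1-a-\mathrm ik=\Phi(re^{\mathrm i\xi})$, with $0<r<1$ and $e^{\mathrm i\xi}$ not real.

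Let $L=\frac12\Phi(rJ)$, where $J$ is the lower shift matrix of order $p$. Then $L$ is real and strictly lower triangular, and $L+L^T$ is the Toeplitz matrix with symbol $\operatorname{Re}\Phi(r\zeta)$, $|\zeta|=1$. Thus $A=I-L-L^T$ has unit diagonal and $\|A-I\|\le\varepsilon$.

As $p\to\infty$, the unit vector $v=p^{-1/2}(e^{-\mathrm ij\xi})_{j=1}^p$ satisfies

$$\|Jv-e^{\mathrm i\xi}v\|\to0,\qquad\|J^Tv-e^{-\mathrm i\xi}v\|\to0,\qquad v^Tv\to0.$$

The power series of $\Phi$ then gives $\|Av-av\|\to0$ and $\|Kv-\mathrm ikv\|\to0$. Take $B=\operatorname{Re}v/\|\operatorname{Re}v\|$ and $z=s+aw$. Since $\|Z^{-1}\|\le1/s$,

$$B^TZ^{-1}B\to\frac12\Big(\frac1{z+\mathrm ik}+\frac1{z-\mathrm ik}\Big)=\frac z{z^2+k^2}$$

uniformly on compact subsets of $\Omega$. For large $p$ we also have $\|KB\|\le k+1$. Using $1\le\|Z^*B\|\,\|Z^{-1}B\|$, we obtain on all of $\Omega$

$$\operatorname{Re}B^TZ^{-1}B\ge s\|Z^{-1}B\|^2\ge\frac s{(s+k+1+2|w|)^2}.\tag{3.13}$$

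**Step 4: assembly.** For each term of the $l$th Riemann sum, take a pair $(A,B)$ from Step 3 of sufficiently large order. Form the direct sum of the matrices, and stack the vectors with weights $\sqrt{d_j(k)/l}$. This gives problems with one constraint whose functions $\varphi_l$ converge to $\varphi_0$ uniformly on compact subsets of $\Omega$.

Let $R\ge1+\max_{\mathscr K}s$ be an integer and $l\ge R$. Summing (3.13) over the nodes $k\le R$ gives

$$\operatorname{Re}\varphi_l\ge\frac{\gamma Rs}{16\pi|w|^2}\qquad\text{for }|w|\ge R,\ \operatorname{Re}w\ge0.$$

For a sufficiently large $R$, independent of $l$, equation (3.11) therefore has no solution in this set for any parameters in $\mathscr K$. On the remaining half-disc the convergence is uniform. For large $l$ there is thus no root with $\operatorname{Re}w\ge0$ on $\mathscr E_+$. By Hurwitz's theorem and compactness, there is a root with $\operatorname{Re}w>0$ at every point of $\mathscr E_-$. The result follows from (2.2). □

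## 4. An Explicit Example

The matrices constructed above are large, but a disconnected set of convergent steps already occurs with three unknowns and one constraint. All calculations in this section are exact.

**Example 4.1.** Take $\omega=1$, $C=0$, $Q=1$ and

$$A=\begin{pmatrix}3&-2&0\\-2&3&-2\\0&-2&3\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\\1\end{pmatrix}.$$

Then $\det(\lambda I-\mathscr H)=\lambda\chi(\lambda)/27$, where

$$\chi(\lambda)=27\lambda^3+(43\tau-51)\lambda^2+(24+4\tau)\lambda+4\tau.$$

The substitution $\lambda=(w+1)/(w-1)$ leads to

$$51\tau w^3+(6+27\tau)w^2+(108-35\tau)w+102-43\tau=0.$$

By the Routh-Hurwitz criterion, $\rho<1$ exactly when all four coefficients are positive and

$$(6+27\tau)(108-35\tau)-51\tau(102-43\tau)=24(52\tau^2-104\tau+27)>0.$$

The method therefore converges if and only if

$$\tau\in\Big(0,\,1-\frac5{\sqrt{52}}\Big)\cup\Big(1+\frac5{\sqrt{52}},\,\frac{102}{43}\Big)\approx(0,\,0.307)\cup(1.693,\,2.372).$$

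In particular, it diverges for $\tau=1$ and converges for $\tau=2$.

The best step for $\omega=1$ lies in the second interval. On the first interval,

$$\chi(-\tau/6)=\tau^2(77\tau-150)/72<0<\chi(0),$$

so $\chi$ has a zero in $(-\tau/6,0)$. The product of all three zeros is $-4\tau/27$, and hence $\rho^2>8/9$. For $\tau=2$, the cubic is strictly increasing and its real zero lies in $(-1/2,-1/3)$, which gives $\rho^2<8/9$. Thus every sufficient condition of the form $0<\tau<\bar\tau(1)$ excludes the best step for this problem.

## 5. Conclusion

For $C=0$, the dependence of the NSOR method on its parameters differs sharply from that of SOR and GSOR. With the five-point Laplacian and a Schur complement proportional to $Q$, its scaled rate can approximate any continuous function on a compact parameter set. Conditions of the form $0<\tau<\bar\tau(\omega)$ therefore cannot characterise convergence in general. Nor can the optimal parameters sought in Ref. [10] be recovered from $A$, $Q$ and $S$, even at the cost of a constant factor in the rate. A formula for them must use the position of $B$ relative to $L-L^T$, or be restricted to a narrower class of constraints. Whether the discrete gradient of the Stokes problem admits such a formula is not settled here.
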